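\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Sum}{sum}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\score}{score}
\newcommand*{\floor}[1]{\lfloor #1 \rfloor}
\newcommand*{\ceil}[1]{\lceil #1 \rceil}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\Hk}{\mathtt{H}_k}

\title{Harmonic Functions with Nonlinear Tails and the\\
Exact Asymptotic Ratio of the Harmonic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The harmonic function gives profit $1/j$ to an item of size in $(1/(j+1),1/j]$ for $j<k$,
and profit $\mu x$ to an item of size $x\le 1/k$.
Its max-knapsack-profit is known for $\mu\ge1$.
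We extend this result from $\mu x$ to every function $g$ with $x\le g(x)=O(x)$,
with a closed form whenever $g$ is convex and continuous.
As a consequence, we find the exact asymptotic approximation ratio of
Lee and Lee's Harmonic algorithm for every number $k\ge2$ of classes.
We also find it for items of size at most $1/t$, for all integers $t\ge2$ and $k\ge t+2$:
in closed form if $k>(t+1)^2$, and as an explicit finite maximum otherwise.
\end{abstract}

\setlength{\parskip}{0.6em}
\setlength{\parindent}{0pt}

\section{Introduction}

In bin-packing, a list of items with sizes in $(0,1]$ must be placed into
as few bins of size 1 as possible. Algorithms for this problem are usually compared by their
asymptotic approximation ratio (AAR); see \cite{survey} for a survey.

The Harmonic algorithm $\Hk$ of Lee and Lee \cite{leelee} divides the items into $k$
classes by size and packs each class separately.
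Lee and Lee bounded its AAR by a number $T_k$, the largest profit that fits in one bin
when profits are given by the \emph{harmonic function}.
On items of size at most $1/k$, this function is linear with slope $k/(k-1)$.
Caprara \cite{caprara} used slope $k/(k-2)$ for geometric bin-packing,
and Sharma \cite[Theorem 2 and Lemma 4]{sharma} found the largest profit for every slope $\mu\ge1$.

For most $k$, however, $T_k$ is not the AAR of $\Hk$.
This was shown by van Vliet \cite{vanvliet}, who also found the AAR for $k=4$ and $k=5$
and gave improved lower bounds in some other cases.
The AAR was then known for $k\le7$ and for certain special values of $k$.
Epstein \cite{epstein} later settled $k=8$, along with many other cases of this problem and
its \emph{parametric} version \cite{galambos,vanvliet}, where items have size at most $1/t$.%
\footnote{Our account of \cite{epstein} follows its abstract, which does not list all of these cases.
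We claim no novelty for any individual case settled in \cite{vanvliet,epstein}.}
To our knowledge, the AAR for general $k$ has remained open in both versions.

We extend Sharma's theorem to harmonic functions that are nonlinear on small items,
and we use the extension to determine the AAR in both versions.
The proofs in \cite{leelee,sharma} compare items by their profit per unit size.
With a nonlinear function, a small item can be better than a large one by this measure
and still be a worse choice, because its copies do not fill the available space.
We handle this with an exchange argument.
Two other ingredients are familiar, and we claim no originality for them:
charging an item for the space that Next Fit wastes on its arrival,
and building lists that force such waste (compare \cite{vanvliet}).

\subsection{Preliminaries}

Fix an integer $k\ge2$, and identify an item with its size.
For $1\le j<k$, let $I_j:=(1/(j+1),1/j]$. Items in these intervals are \emph{large},
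and items in $(0,1/k]$ are \emph{small}.
For a finite sequence $X$ of items, $\Sum(X)$ denotes its total size,
and $f(X):=\sum_{x\in X}f(x)$ for any function $f$.
We call $X$ a \emph{bin} if $\Sum(X)\le1$.
As in \cite{sharma}, the \emph{max-knapsack-profit} of $f$ is the supremum of $f(X)$ over all bins.

\begin{definition}
A \emph{tail} is a function $g:[0,1/k]\to\mathbb{R}$ with $x\le g(x)\le Cx$ for some constant $C$.
The harmonic function with tail $g$ is
\[ f_g(x):=\begin{cases}1/j & x\in I_j,\ 1\le j<k\\ g(x) & x\le 1/k.\end{cases} \]
\end{definition}

For an integer $r\ge2$, call $X$ \emph{$r$-feasible} if $\Sum(X)<1/r$.
Call $X$ \emph{1-feasible} if it is a bin.
Let $F(r)$ be the supremum of $f_g(X)$ over all $r$-feasible $X$,
and let $G(r)$ be the supremum over those that have only small items.
Thus $F(1)$ is the max-knapsack-profit of $f_g$.

Let $r_1:=1$, $r_{j+1}:=r_j(r_j+1)$ and $S_q:=\sum_{j=1}^q1/r_j$.
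Let $Q$ be the index with $r_Q<k\le r_{Q+1}$.

The algorithm $\Hk$ packs the items of $I_j$ in their own bins, $j$ to a bin.
It packs the small items separately by Next Fit: if an item does not fit in the current bin,
that bin is closed and a new one is opened.
Let $\Hk(L)$ be the number of bins it uses on a list $L$, and let $\opt(L)$ be the optimal number.
For an integer $t\ge1$, the AAR of $\Hk$ on items of size at most $1/t$ is
\[ \rho(k,t):=\limsup_{N\to\infty}\frac1N
\sup\{\Hk(L): \opt(L)\le N\text{ and }x\le1/t\text{ for all }x\in L\}. \]

\subsection{Formal Statement of Results}

Our first result says that, whatever the tail, it is enough to consider bins whose large items
are one item from each of $I_{r_1},\ldots,I_{r_q}$, for some $q$.

\begin{theorem}\label{thm:tail}
For every $k\ge2$ and every tail $g$, the max-knapsack-profit of $f_g$ is
\[ \max_{0\le q\le Q}\bigl(S_q+G(r_{q+1})\bigr). \]
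If $g$ is convex and continuous, then with $n_q:=\floor{k/r_{q+1}}$ this equals
\[ \max_{0\le q\le Q}\left(S_q+n_q\,g\Bigl(\frac1k\Bigr)
+g\Bigl(\frac1{r_{q+1}}-\frac{n_q}{k}\Bigr)\right). \]
\end{theorem}

For $g(x)=\mu x$ with $1\le\mu<2$, term $q$ is $S_q+\mu/r_{q+1}$.
It exceeds term $q-1$ iff $r_q(\mu-1)<1$, so we recover \cite[Theorem 2]{sharma}.
The assumption $g(x)\ge x$ cannot be relaxed to $g(x)\ge\mu x$ for any fixed $\mu<1$
(Observation~\ref{obs:sharp}).

Our second result is the exact AAR of $\Hk$.
For an integer $r$ with $r<k\le r(r+1)$, let $n:=\floor{k/r}$ and
\[ \mu(k,r):=\begin{cases}
\dfrac{n-1/r}{n(1-1/k)-1/(r+1)} & k\le r^2\\[12pt]
\dfrac{r(r+1)}{r(r+1)-1} & k>r^2.\end{cases} \]

\begin{theorem}\label{thm:aar}
For every $k\ge2$,
\[ \rho(k,1)=S_Q+\frac{\mu(k,r_Q)}{r_{Q+1}}. \]
\end{theorem}

The bound $T_k$ is the same expression with $k/(k-1)$ in place of $\mu(k,r_Q)$.
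Table~\ref{table:values} compares the two.
Note that the AAR is constant for $r_Q^2<k\le r_{Q+1}$.
For example, 37 classes are as good as 42.

\begin{table}[!ht]
\centering
\begin{tabular}{|c|r|r|}
\hline $k$ & $\rho(k,1)$ & $T_k$\\
\hline 4 & $12/7\approx1.714286$ & $1.722222$\\
\hline 5 & $17/10=1.700000$ & $1.708333$\\
\hline 8 & $625/369\approx1.693767$ & $1.693878$\\
\hline 9 & $955/564\approx1.693262$ & $1.693452$\\
\hline 10 & $1615/954\approx1.692872$ & $1.693122$\\
\hline 11 & $3595/2124\approx1.692561$ & $1.692857$\\
\hline 12 & $721/426\approx1.692488$ & $1.692641$\\
\hline 37 & $208/123\approx1.691057$ & $1.691138$\\
\hline
\end{tabular}
\caption{The AAR of $\Hk$ and the bound given by the linear tail.}
\label{table:values}
\end{table}

Our third result concerns the parametric version. It needs one more definition.

\begin{definition}
Fix $t<k$. For a multiset $A$ of integers from $\{t+1,\ldots,k\}$, let
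\[ \pi(A):=\sum_{a\in A}\frac1{a-1},\qquad c(A):=1-\sum_{a\in A}\frac1a. \]
A \emph{pattern} is a triple $(A,i,x)$ with $c(A)>0$, $i\in\mathbb{Z}_{\ge0}$,
$0<x\le1/k$ and $ix\le c(A)$. It is \emph{basic} if at most one member of $A$
(counted with multiplicity) differs from $t+1$, and
\[ i\ge1,\qquad i\in\{\floor{kc(A)},\ceil{kc(A)}\},\qquad x=\min(1/k,\,c(A)/i). \]
\end{definition}

There are $O(tk)$ basic patterns.

\begin{theorem}\label{thm:param}
Let $t\ge2$ and $k\ge t+2$. Let $v_1:=t+1$ and $v_{j+1}:=v_j(v_j+1)$,
and let $J$ be the index with $v_J<k\le v_{J+1}$. Then
\[ \rho(k,t)=1+\sum_{j=1}^J\frac1{v_j}+\frac{\mu^*}{v_{J+1}}, \]
where $\mu^*:=\mu(k,v_J)$ if $k>(t+1)^2$, and otherwise
\begin{equation}\label{eqn:mustar}
\mu^*:=\max_{(A,i,x)\text{ basic}}\ \frac{\pi(A)+i-1-1/v_1}{1/v_2+i(1-x)-c(A)}.
\end{equation}
\end{theorem}

\section{Simple Bounds}

\textbf{Throughout, $R$ stands for $r(r+1)$}, so that $1/r=1/(r+1)+1/R$.

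\begin{observation}\label{obs:ratio}
A large item $x\le1/j$ satisfies $f_g(x)\le(1+1/j)x$,
since it lies in $I_\ell$ for some $\ell\ge j$ and then $f_g(x)/x<(\ell+1)/\ell$.
\end{observation}

Define the \emph{excess} of an item as $e(x):=f_g(x)-x$. It is never negative,
and an item of $I_{a-1}$ has excess less than $1/(a(a-1))$.

\begin{lemma}\label{lem:excess}
$F(r)-1/r$ is the supremum of $e(X)$ over all $r$-feasible $X$.
Likewise, $G(r)-1/r$ is the supremum over those with only small items.
In particular, $F(r)\ge1/r$.
\end{lemma}
\begin{proof}
We have $f_g(X)=\Sum(X)+e(X)\le1/r+e(X)$. Conversely, adding small items to $X$
brings $\Sum(X)$ arbitrarily close to $1/r$ and does not decrease $e(X)$.
\end{proof}

\begin{lemma}\label{lem:easy}
If $r\ge k$, then $F(r)=G(r)$. If $r<k$, then $F(r)\ge\max(G(r),1/r+F(R))$.
\end{lemma}
\begin{proof}
If $r\ge k$, an $r$-feasible sequence has no large item.
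Let $r<k$. Clearly $F(r)\ge G(r)$. An $R$-feasible sequence has size strictly less than $1/R$,
so adding an item slightly larger than $1/(r+1)$ gives an $r$-feasible sequence.
That item has profit $1/r$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $h:[0,1/k]\to\mathbb{R}_{\ge0}$ be convex and continuous with $h(0)=0$.
Then $h(x)\le kh(1/k)x$. For $c>0$, the supremum of $h(X)$ over sequences $X$ of small items
with $\Sum(X)\le c$ is
\[ \floor{kc}\,h(1/k)+h(c-\floor{kc}/k). \]
The supremum is the same under the constraint $\Sum(X)<c$.
\end{lemma}
\begin{proof}
The first claim is immediate from convexity.
If two items lie in $(0,1/k)$, move them apart, keeping their sum fixed,
until one reaches $0$ (and is deleted) or $1/k$. This does not decrease $h(X)$.
So the displayed expression is the maximum for total size exactly $c$.
It is continuous and non-decreasing in $c$, because $h$ is.
\end{proof}

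\section{Reduction to Small Items}

We now show that the inequality in Lemma~\ref{lem:easy} is an equality when $r$ is 1 or even.
This covers every $r_j$. The idea is that if a sequence beats the greedy choice of an item from $I_r$,
then its largest items can be replaced by copies of its smaller items.

\begin{lemma}\label{lem:exchange}
Let $r<k$, where $r$ is 1 or even. Let $X$ be $r$-feasible with $e(X)>F(R)$,
and suppose its largest item lies in $I_{a-1}$, where $a\le k$.
Then there is an $r$-feasible $X'$ with $e(X')\ge e(X)$ whose items are all at most $1/a$.
\end{lemma}
\begin{proof}
Let $p\ge1$ be the number of items of $X$ in $I_{a-1}$, and let $Y$ consist of the other items.
Every item of $Y$ is at most $1/a$, and
\begin{equation}\label{eqn:rest}
0\le\Sum(Y)<\frac1r-\frac pa.
\end{equation}
In particular $a\ge r+1$, and $p=1$ if $a\le2r$.
By Lemma~\ref{lem:excess}, $e(X)>1/R$, and
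\begin{equation}\label{eqn:sub}
e(Z)\le F(R)-1/R\quad\text{for every $R$-feasible }Z.
\end{equation}

\textbf{Case 1}: $a=r+1$.\\
Then $Y$ is $R$-feasible, so $e(X)<1/R+e(Y)\le F(R)$. Hence this case cannot occur.

\textbf{Case 2}: $r+2\le a\le2r$.\\
Then $r$ is even and $p=1$. Let $s:=a-r$ and $m:=\floor{r/s}$, so $s\ge2$ and $m\ge1$.
Let $X'$ consist of $m+1$ copies of $Y$.
Since $\Sum(Y)<s/(ra)$ and $(m+1)s\le a$, the sequence $X'$ is $r$-feasible. Next,
\[ r\le ms+s-1=2m(s-1)+1-(m-1)(s-2)\le2m(s-1)+1. \]
As $r$ is even, it follows that $r\le2m(s-1)$. Therefore,
\[ a(a-1)=R+(s-1)(2r+s)\ge R+\frac r{2m}(2r+2)=\frac{m+1}mR. \]
This gives
\[ e(X)-e(Y)<\frac1{a(a-1)}\le\frac m{m+1}\cdot\frac1R<\frac m{m+1}e(X), \]
and so $e(X')=(m+1)e(Y)>e(X)$.

\textbf{Case 3}: $a\ge2r+1$.\\
Partition $Y$ into as few groups as possible, each of total size at most $1/a$.
Let $B\ge0$ be the number of groups.
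If some group has excess at least $1/(a(a-1))$, we get $X'$ by replacing each
of the $p$ items in $I_{a-1}$ with a copy of that group.

Suppose there is no such group, and let $z:=p+B$. Then $1/R<e(X)<z/(a(a-1))$, so
\begin{equation}\label{eqn:count}
a(a-1)<zR.
\end{equation}
Since $a(a-1)\ge2r(2r+1)\ge3R$, we have $z\ge4$.

If $B\ge2$, any two groups have total size more than $1/a$. Averaging over pairs gives
$\Sum(Y)>B/(2a)$, so \eqref{eqn:rest} implies $2a/r>2p+B\ge z+1$.
If $B\le1$, then $p\ge3$, and \eqref{eqn:rest} implies $2a/r>2p\ge z+1$. In both cases,
\begin{equation}\label{eqn:z}
4r\le zr\le2a-r-1.
\end{equation}
If $a\ge2r+2$, then $(a-r-1)^2\ge a^2/4\ge a$. Hence
\[ zR\le(r+1)(2a-r-1)=a^2-(a-r-1)^2\le a(a-1), \]
which contradicts \eqref{eqn:count}.

So $a=2r+1$, and \eqref{eqn:z} forces $r=1$, $a=3$ and $z=4$.
Then $p\le2$, so there is at least one group $Z$. It has size at most $1/3$, so it is 2-feasible.
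The other three pieces of $X$ (groups or items of $I_2$) each have excess less than $1/6$.
By \eqref{eqn:sub}, $e(X)<1/2+e(Z)\le F(2)$, which is again a contradiction.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $r<k$, where $r$ is 1 or even. Then $F(r)=\max(G(r),1/r+F(R))$.
\end{lemma}
\begin{proof}
Let $X$ be $r$-feasible with $e(X)>F(R)$.
After fewer than $k$ applications of Lemma~\ref{lem:exchange}, only small items remain.
So $e(X)\le G(r)-1/r$.
By Lemma~\ref{lem:excess}, $F(r)-1/r\le\max(G(r)-1/r,F(R))$.
Lemma~\ref{lem:easy} gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Apply Lemma~\ref{lem:rec} to $r_1,\ldots,r_Q$ in turn, and use $F(r_{Q+1})=G(r_{Q+1})$.
This gives the first formula. The second follows from Lemma~\ref{lem:convex}.
\end{proof}

\begin{observation}\label{obs:sharp}
For every $0\le\mu<1$, there is a $k$ for which the conclusion of Theorem~\ref{thm:tail}
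fails for $g(x)=\mu x$.
\end{observation}
\begin{proof}
Choose $Q\ge2$ such that $r:=r_Q$ satisfies $r/(r+2)>\mu$, and let $k:=R$.
The formula in the theorem gives $S_Q+\mu/R$.
Let $j:=r(r+2)/2<k$. Since $1/(r+2)+1/j=1/r$, some bin holds one item from each of
$I_{r_1},\ldots,I_{r_{Q-1}},I_{r+1},I_j$. Its profit is
\[ S_{Q-1}+\frac1{r+1}+\frac1j=S_Q+\frac r{r+2}\cdot\frac1R>S_Q+\frac\mu R.\qedhere \]
\end{proof}

\section{Harmonic Algorithm and Convex Tails}

For $\mu\ge1$, define the \emph{bonus} $b_\mu$ and the tail $g_\mu$ on $[0,1/k]$ by
\[ b_\mu(x):=\max(0,\,1-\mu(1-x)),\qquad g_\mu(x):=\mu x+b_\mu(x). \]
Both functions satisfy the assumptions of Lemma~\ref{lem:convex}.
Let $w_\mu$ be the harmonic function with tail $g_\mu$.
If $\mu\ge R/(R-1)$, items of size at most $1/R$ get no bonus. So for this tail,
\begin{equation}\label{eqn:last}
F(R)=\mu/R\quad\text{whenever }k\le R\text{ and }\mu\ge R/(R-1).
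\end{equation}

\begin{lemma}\label{lem:weight}
Let $\mu\ge1$. If $w_\mu(X)\le W$ for every bin $X$ of items of size at most $1/t$,
then $\Hk(L)\le W\opt(L)+k$ for every list $L$ of such items. Hence $\rho(k,t)\le W$.
\end{lemma}
\begin{proof}
For each $j<k$, every bin of $I_j$-items except the last has profit 1.
Consider a Next Fit bin other than the last. Let $\ell$ be its load,
and let $x$ be the first item of the next bin.
Then $\ell>1-x$, so $\mu\ell+b_\mu(x)\ge1$.
Adding these inequalities uses each bonus at most once.
Therefore, $\Hk(L)-k\le w_\mu(L)\le W\opt(L)$.
\end{proof}

\subsection{Lower-Bounding the AAR Using Two Patterns}

A pattern $P=(A,i,x)$ describes a bin with an item just above $1/a$ for each $a\in A$,
with $i$ items just below $x$, and with tiny items in the remaining space. Define
\[ \score(P,\mu):=\pi(A)+\mu c(A)+i(1-\mu(1-x)). \]
This is an affine function of $\mu$. We call its slope $c(A)-i(1-x)$ the \emph{slope} of $P$.

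\begin{lemma}\label{lem:mix}
Let $A$ be a multiset from $\{t+1,\ldots,k\}$ with $c(A)>0$,
and let $P=(A',i,x)$ be a pattern with slope $\sigma\le0$.
If $\pi(A)+\mu c(A)=\score(P,\mu)=W$ for some $\mu$, then $\rho(k,t)\ge W$.
\end{lemma}
\begin{proof}
Note that $\sigma\le0$ forces $i\ge1$.
Choose $\lambda\in[0,1)$ with $\lambda c(A)+(1-\lambda)\sigma=0$. Then
\[ W=\lambda\pi(A)+(1-\lambda)(\pi(A')+i). \]
For a large integer $N$, let $N_1:=\ceil{\lambda N}$, $N_2:=N-N_1$ and $D:=iN_2$.
Then $N_1c(A)+N_2\sigma\ge0$, that is,
\begin{equation}\label{eqn:volume}
D(1-x)\le N_1c(A)+N_2c(A').
\end{equation}

Let $\eps>0$ be sufficiently small in terms of $N$, $A$ and $P$. We build a list $L$.
Its large items form $N_1$ sets of type $A$ and $N_2$ sets of type $A'$.
A set has one item of $I_{a-1}$ for each member $a$ of its type,
and these items exceed the numbers $1/a$ by at most $\eps$ in total.
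The small items arrive in $D$ blocks. Each block starts with an item of size $x-\eps$,
followed by \emph{grains}: items of size at most $\eps$ and of total size $1-2x+3\eps>0$.

A block has size $1-x+2\eps\le1$, and the first item of the next block does not fit with it.
So Next Fit uses $D$ bins, and
\[ \Hk(L)\ge N_1\pi(A)+N_2\pi(A')+D=NW-O(1). \]

To bound $\opt(L)$, give each set of large items its own bin,
and add $i$ items of size $x-\eps$ to each set of type $A'$.
Open one extra bin, and then put each grain into any bin where it fits.
If a grain fit nowhere, we would have $\Sum(L)>(N+1)(1-\eps)$.
But \eqref{eqn:volume} gives $\Sum(L)\le N+(N+2D)\eps$, which is less for small $\eps$.
So $\opt(L)\le N+1$. Now let $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem:lb}
Let $t\le r<k\le R$, and let $A_0$ be a multiset from $\{t+1,\ldots,k\}$ with $c(A_0)=1/r$. Then
$\rho(k,t)\ge\pi(A_0)+1/r+\mu(k,r)/R$.
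\end{lemma}
\begin{proof}
Let $\mu:=\mu(k,r)$, and let $A$ be $A_0$ with $r+1$ added.
Then $c(A)=1/R$, and the claimed bound is $W:=\pi(A)+\mu c(A)$.

If $k>r^2$, let $P:=(A,1,1/R)$. Its slope is $2/R-1\le0$.
Its score is $W$ because $\mu(1-1/R)=1$.

If $k\le r^2$, then $r\ge2$. Let $P:=(A_0,n,1/k)$, where $n:=\floor{k/r}$.
Its slope is $1/r-n(1-1/k)\le0$.
By the definition of $\mu$, we have $n(1-\mu(1-1/k))=1/r-\mu/(r+1)$, so its score is $W$.

In both cases, Lemma~\ref{lem:mix} applies.
\end{proof}

\section{Upper Bound}

We now show that the tail $g_\mu$ with $\mu=\mu(k,r)$ gives a matching upper bound.
By Lemma~\ref{lem:rec}, we only need estimates for small items.

\begin{lemma}\label{lem:small}
Let $r<k\le R$ and $\mu:=\mu(k,r)$. The tail $g_\mu$ has the following properties.
\begin{enumerate}
\item[(a)] $R/(R-1)\le\mu\le k/(k-1)$.
\item[(b)] $G(r)\le1/r+\mu/R$.
\item[(c)] If $k>r^2$, then $g_\mu(x)\le(1+\mu/(r+1))x$.
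\item[(d)] If $r=u(u+1)$ for an integer $u\ge1$, then $g_\mu(x)\le(1+1/(u+1))x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $k=nr+d$ with $0\le d\le r-1$. Let
\[ \beta(\nu):=1-\nu\Bigl(1-\frac1k\Bigr),\qquad\gamma(\nu):=\frac1r-\frac\nu{r+1}, \]
and write $\beta$ and $\gamma$ for their values at $\nu=\mu$. At $\nu_0:=R/(R-1)$,
\begin{equation}\label{eqn:nu0}
k\beta(\nu_0)=\frac{R-k}{R-1},\qquad r\gamma(\nu_0)=\frac{r-1}{R-1}.
\end{equation}
Once (a) is known, we have $b_\mu(1/k)=\beta\ge0$,
so $g_\mu(x)\le(\mu+k\beta)x$ by Lemma~\ref{lem:convex}.

\textbf{Case 1}: $k>r^2$.\\
Here $\mu=\nu_0$, so (a) holds. Since $R-k\le r-1$, \eqref{eqn:nu0} gives $k\beta\le r\gamma$.
As $\mu+r\gamma=1+\mu/(r+1)$, we get (c), which implies (b). We also get $n\beta\le\gamma$.

\textbf{Case 2}: $k\le r^2$.\\
Here $r\ge2$, and $\mu$ is the root of the decreasing affine function
$\phi(\nu):=n\beta(\nu)-\gamma(\nu)$.
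At $\nu=k/(k-1)\le(r+1)/r$ we have $\beta(\nu)=0\le\gamma(\nu)$, so $\phi(\nu)\le0$.
By \eqref{eqn:nu0},
\[ kr(R-1)\phi(\nu_0)=nr(r^2-k+1)-d(r-1). \]
This is positive if $d=0$. If $d\ge1$, then $1\le n\le r-1$ and
$r^2-k+1\ge r(r-n-1)+2\ge r-n$.
So the first term is at least $rn(r-n)\ge r(r-1)$, and again $\phi(\nu_0)>0$. This proves (a).

Since $n\beta=\gamma$,
\[ (nr-1)\beta=r\gamma-\beta=\frac{\mu(k-r-1)}{k(r+1)}\le\frac{\mu(nr-1)}{k(r+1)}. \]
Hence $\beta<\mu/(kr)$. The number $y:=1/r-n/k=d/(kr)$ is at most $1/k-1/(kr)$, so
\[ 1-\mu(1-y)=\beta-\mu(1/k-y)<0. \]
Thus $b_\mu(y)=0$, and Lemma~\ref{lem:convex} gives
$G(r)=\mu/r+n\beta=\mu/r+\gamma=1/r+\mu/R$. This proves (b).

It remains to prove (d), where $r\ge2$. In both cases $n\beta\le\gamma$.
Also $k\le(n+1)r-1\le n(2r-1)$. Therefore,
\[ \mu+k\beta\le\mu+(2r-1)\gamma
=1+\frac{2r-1}R-(\mu-1)\frac{r-2}{r+1}\le1+\frac{2r-1}R. \]
If $u=1$, then $(2r-1)/R=1/2$. If $u\ge2$, then $(2r-1)/R<2/r\le1/(u+1)$.
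\end{proof}

\begin{lemma}\label{lem:ub}
Let $u_1<k$ be 1 or a positive even integer, and let $u_{j+1}:=u_j(u_j+1)$.
Let $\ell$ be the index with $u_\ell<k\le u_{\ell+1}$, and let $\mu:=\mu(k,u_\ell)$.
Then for the tail $g_\mu$,
\[ F(u_1)=\sum_{j=1}^\ell\frac1{u_j}+\frac\mu{u_{\ell+1}}. \]
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:small} with $r=u_\ell$.
By (a) and \eqref{eqn:last}, $F(u_{\ell+1})=\mu/u_{\ell+1}$.
By Lemma~\ref{lem:rec}, it suffices to show $G(u_j)\le1/u_j+F(u_{j+1})$ for all $j\le\ell$.
For $j=\ell$, this is (b). For $j<\ell$, (d) with $u=u_{\ell-1}\ge u_j$ gives
\[ G(u_j)\le\Bigl(1+\frac1{u_j+1}\Bigr)\frac1{u_j}
=\frac1{u_j}+\frac1{u_{j+1}}\le\frac1{u_j}+F(u_{j+1}).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aar}]
The upper bound follows from Lemma~\ref{lem:weight} and Lemma~\ref{lem:ub} with $u_1=1$.
For the lower bound, use Lemma~\ref{lem:lb} with $A_0=\{r_j+1:1\le j<Q\}$.
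This multiset has $\pi(A_0)=S_{Q-1}$, and it has $c(A_0)=1/r_Q$ because $1/(r_j+1)=1/r_j-1/r_{j+1}$.
\end{proof}

\section{Parametric Behavior}

Let $t$, $k$, $v_j$ and $J$ be as in Theorem~\ref{thm:param}, and write $v:=v_1=t+1$.
\textbf{In this section, all items have size at most $1/t$.}
Since $v$ may be odd, we treat the two largest classes by the usual comparison of
profit per unit size \cite{leelee,galambos}.

\begin{lemma}\label{lem:top}
Let $g$ be a tail and $1\le\theta\le1+1/v$. Let $X$ be a bin in which every small item $x$ satisfies
$g(x)\le(1+\theta/(v+1))x$. Then
\[ f_g(X)\le1+\frac1v+\max\Bigl(\frac\theta{v_2},F(v_2)\Bigr). \]
\end{lemma}
\begin{proof}
Let $p\le t$ be the number of items of $X$ in $I_t$.

\textbf{Case 1}: $p\le t-1$.\\
By Observation~\ref{obs:ratio} and the bound on $\theta$,
every other item $x$ has profit at most $(1+1/v)x$.
So $f_g(X)\le p/t+(1+1/v)(1-p/v)$. This increases with $p$, and at $p=t-1$ it equals
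\[ 1+\frac1v+\frac2{v^2}-\frac1{v(v-1)}\le1+\frac1v+\frac1{v(v+1)}. \]

\textbf{Case 2}: $p=t$.\\
These $t$ items have total profit 1, and the others have total size less than $1/v$.
If one of the others lies in $I_v$, then their total profit is at most $1/v+F(v_2)$.
If not, each of them has profit at most $1+\theta/(v+1)$ per unit size,
so their total profit is at most $1/v+\theta/v_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param} for $k>v^2$]
For the lower bound, apply Lemma~\ref{lem:lb} with $r=v_J$, where $A_0$ consists of
$t$ copies of $v$ and the numbers $v_j+1$ for $1\le j<J$.

For the upper bound, use the tail $g_\mu$ with $\mu:=\mu(k,v_J)$.
If $J=1$, parts (a) and (c) of Lemma~\ref{lem:small} let us apply Lemma~\ref{lem:top} with $\theta=\mu$,
and $F(v_2)=\mu/v_2$ by \eqref{eqn:last}.
If $J\ge2$, part (d) lets us apply Lemma~\ref{lem:top} with $\theta=1$,
and Lemma~\ref{lem:ub} with the even number $u_1=v_2$ gives
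$F(v_2)=\sum_{j=2}^J1/v_j+\mu/v_{J+1}$.
In both cases, Lemma~\ref{lem:weight} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param} for $k\le v^2$]
Here $J=1$. Let $W(\mu):=1+1/v+\mu/v_2$. We must show that $\rho(k,t)=W(\mu^*)$.
Let $A^*$ consist of $t$ copies of $v$ and one copy of $v+1$, so that $\pi(A^*)+\mu c(A^*)=W(\mu)$.

Every basic pattern $(A,i,x)$ has slope at most 0.
Indeed, if $i\ge2$ then $i(1-x)\ge1$, and if $i=1$ then $c(A)+x<3/k<1$.
So the fraction in \eqref{eqn:mustar} has a positive denominator,
and it is the unique $\mu$ at which the pattern's score equals $W(\mu)$. It follows that
\begin{equation}\label{eqn:basic}
\score(P,\mu^*)\le W(\mu^*)\quad\text{for every basic pattern }P,
\end{equation}
with equality for some $P$. By Lemma~\ref{lem:mix}, $\rho(k,t)\ge W(\mu^*)$.

Next, let $v_2/(v_2-1)\le\mu\le k/(k-1)$. Then $\mu\le1+1/v$, or equivalently $\mu\le1+\mu/(v+1)$.
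So Lemma~\ref{lem:top} with $\theta=\mu$, together with \eqref{eqn:last}, shows that
\begin{equation}\label{eqn:nobonus}
w_\mu(X)\le W(\mu)\quad\text{for every bin $X$ in which no item has a positive bonus.}
\end{equation}
We claim that $\mu^*$ lies in this range.
The basic pattern $(A^*,1,1/v_2)$ shows that $\mu^*\ge v_2/(v_2-1)$.
For $\mu=k/(k-1)$, all bonuses vanish, so \eqref{eqn:nobonus} and Lemma~\ref{lem:weight} give
$W(\mu^*)\le\rho(k,t)\le W(k/(k-1))$. Hence $\mu^*\le k/(k-1)$.

Now fix $\mu:=\mu^*$. By Lemma~\ref{lem:weight} and \eqref{eqn:nobonus},
it remains to show $w_\mu(X)\le W(\mu)$ for a bin $X$ in which some item has a positive bonus.
In particular, we may assume $b_\mu(1/k)>0$.

\textbf{Case 1}: $X$ has at most one large item outside $I_t$.\\
Let $A$ contain one copy of $a$ for each item of $X$ in $I_{a-1}$.
Let $c:=c(A)>0$, $n:=\floor{kc}$ and $y:=c-n/k$.
The small items of $X$ have total size at most $c$.
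By Lemma~\ref{lem:convex}, their total bonus is at most $nb_\mu(1/k)+b_\mu(y)$.
If $b_\mu(y)=0$, then $n\ge1$ and $w_\mu(X)\le\score((A,n,1/k),\mu)$.
If $b_\mu(y)>0$, then $y>0$, so $i:=n+1$ equals $\ceil{kc}$.
The bound on the bonus is then $i(1-\mu)+\mu c$, and $w_\mu(X)\le\score((A,i,c/i),\mu)$.
In both situations the pattern is basic, so \eqref{eqn:basic} applies.

\textbf{Case 2}: $X$ has at least two large items outside $I_t$.\\
Applying \eqref{eqn:basic} to the pattern $(\emptyset,k,1/k)$ gives
\[ kg_\mu(1/k)\le W(\mu)\le1+\frac1v+\frac1{v^2}\le1+\frac1t. \]
By Lemma~\ref{lem:convex} and Observation~\ref{obs:ratio},
every item $x$ thus satisfies $w_\mu(x)\le(1+1/t)x$.
A large item outside $I_t$ lies in $I_{a-1}$ for some $v+1\le a\le k\le v^2$. For such an item,
\[ \Bigl(1+\frac1t\Bigr)x-w_\mu(x)>\frac v{ta}-\frac1{a-1}
=\frac{a-v}{ta(a-1)}\ge\frac1{tv_2}, \]
where the last step uses $v_2(a-v)-a(a-1)=(a-v-1)(v^2-a)\ge0$. Therefore,
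\[ w_\mu(X)\le1+\frac1t-\frac2{tv_2}=1+\frac1v+\frac1{v_2}\le W(\mu).\qedhere \]
\end{proof}

The maximum in \eqref{eqn:mustar} cannot in general be replaced by $\mu(k,t+1)$.
For $t=5$ and $k=11$, the pattern $(\emptyset,11,1/11)$ gives
$\mu^*\ge413/379>385/354=\mu(11,6)$.

\begin{thebibliography}{9}

\bibitem{caprara}
Alberto Caprara.
Packing $d$-dimensional bins in $d$ stages.
\emph{Mathematics of Operations Research}, 33:203--215, 2008.

\bibitem{survey}
Edward G. Coffman, J\'anos Csirik, G\'abor Galambos, Silvano Martello, and Daniele Vigo.
Bin packing approximation algorithms: survey and classification.
In \emph{Handbook of Combinatorial Optimization}, pages 455--531. Springer, 2013.

\bibitem{epstein}
Leah Epstein.
Tighter bounds for the harmonic bin packing algorithm.
\emph{European Journal of Operational Research}, 316(1):72--84, 2024.

\bibitem{galambos}
G\'abor Galambos.
Notes on Lee's harmonic fit algorithm.
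\emph{Ann. Univ. Sci. Budapest. Sect. Comput.}, 9:121--126, 1988.

\bibitem{leelee}
C. C. Lee and D. T. Lee.
A simple on-line bin-packing algorithm.
\emph{Journal of the ACM}, 32(3):562--572, 1985.

\bibitem{sharma}
Eklavya Sharma.
Analysis of the harmonic function used in bin-packing.
arXiv:2011.11618, 2020.

\bibitem{vanvliet}
Andr\'e van Vliet.
On the asymptotic worst case behavior of Harmonic Fit.
\emph{Journal of Algorithms}, 20(1):113--136, 1996.

\end{thebibliography}

\end{document}
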